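# NECESSARY AND SUFFICIENT ERROR CONDITIONS FOR ITERATE CONVERGENCE OF INEXACT MATRIX SPLITTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular matrix splitting algorithm is studied for the symmetric linear complementarity problem, and for its extension to any polyhedral set, when the subproblem errors tend to zero but **need not be summable**. For a solvable monotone problem and a symmetric splitting, the setting of a theorem of Mangasarian, a one-sided Cauchy condition on the errors is shown to be **necessary and sufficient** for convergence of the iterates. For any regular splitting, and any symmetric matrix whose associated quadratic function is bounded below on the feasible set, the iterates converge whenever the series of errors converges, perhaps only conditionally, along the segments of the solution set. Consequently any tolerances tending to zero suffice if each residual is carried into the next subproblem. Among closed convex cones, tolerance of all convergent error series characterizes the polyhedral ones.

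**Key words.** Matrix splitting, linear complementarity problems, nonsummable errors, oscillation inequality

**Abbreviated title.** Matrix splitting with nonsummable errors

## 1. Introduction.

Let $M$ be a real symmetric $n\times n$ matrix, let $q\in R^n$, and let $X=\{x\mid Ax\ge b\}$ be a nonempty polyhedral set. We seek a point $x$ such that

$$x\in X,\qquad (Mx+q)(y-x)\ge 0\quad \forall y\in X. \tag{1.1}$$

For $X=R^n_+$ this is the symmetric linear complementarity problem (LCP). The solution set $X^*$ consists of the stationary points on $X$ of

$$f(x):=\tfrac12 xMx+qx. \tag{1.2}$$

The problem is **monotone** if $M$ is positive semidefinite. A splitting of $M$ is **regular** if

$$M=B+C,\qquad B-C\ \text{ positive definite}, \tag{1.3}$$

and **symmetric** if $B$ is symmetric. For the LCP, the associated iteration with errors $h^i$ is

$$x^{i}=\big(x^{i}-(Bx^{i}+Cx^{i-1}+q-h^{i})\big)_+,\qquad i=1,2,\ldots \tag{1.4}$$

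Luo and Tseng [12] proved convergence of the exact iterates for a solvable monotone LCP and a regular splitting; see also [2]. Mangasarian [14, Theorem 2.4] admitted errors. He assumed in addition that the splitting is symmetric, that

$$\sum_i\|h^i\|<\infty, \tag{1.5}$$

and that a second series, involving the iterates, converges. He asked whether inexactness requires the symmetry of $B$. Luo and Tseng [13] then proved linear convergence for (1.1) with any regular splitting and any symmetric $M$, provided that $f$ is bounded below on $X$ and that $\|h^i\|$ is at most a small multiple of $\|x^i-x^{i-1}\|$. Li [11] extended their technique to summable errors under milder assumptions than those of [14]. We therefore claim no novelty for merely dropping the symmetry of $B$.

Related results treat geometrically decreasing errors for nonconvex quadratic programs [4, Theorem 2.5] and summable errors for strongly convex problems [6]. When solutions are not isolated, the criteria known to us for convergence of the iterates (1.4) all assume or imply (1.5). Nonsummable errors are allowed in [10,17], but the conclusions there concern approximate solutions rather than convergence to a point.

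Here (1.5) is replaced by conditions that take cancellation into account. Let $L$ be the subspace spanned by the directions of all line segments contained in $X^*$, and let $P$ be the orthogonal projector onto $L$. The first condition is

$$\sum_{i=1}^\infty Ph^i\ \text{ converges, not necessarily absolutely.} \tag{1.6}$$

The second, which is weaker for solvable monotone problems, is

$$\text{there is a }p\in X^*\text{ such that}\quad \limsup_{k\to\infty}\ \sup_{l>k}\ \sum_{i=k+1}^{l}h^i(x-p)\le 0\quad\forall x\in X^*. \tag{1.7}$$

For a regular splitting and errors tending to zero, our two main results are as follows.

- If $f$ is bounded below on $X$, then (1.6) implies convergence to a solution, with a rate estimate (Theorem 2.5). Neither monotonicity nor symmetry of $B$ is required. The theorem also admits relative errors, and so contains the convergence results of both [13] and [14].
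- If the problem is monotone and solvable and $B$ is symmetric, then the iterates converge **if and only if** (1.7) holds (Theorem 3.1). This identifies all the vanishing error sequences for which Mangasarian's conclusion is true.

Example 3.2 shows that the second result can fail for nonsymmetric $B$. Corollary 2.7 enforces (1.6) with arbitrary vanishing tolerances, and Corollary 3.3 gives an exact criterion for bounded, vanishing martingale errors in the monotone case. Theorem 4.1 shows that both main results fail on every nonpolyhedral closed convex cone. Conditions on partial sums of errors are familiar from stochastic approximation [9], where they are combined with step sizes tending to zero. Here the splitting stays fixed, and neither $X^*$ nor the sequence of iterates is assumed to be bounded.

Our notation follows [14]. Scalar products are written $xy$, a prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. A positive definite matrix need not be symmetric. The $j$th row of $A$ is $A_j$, and $J(x):=\{j\mid A_jx=b_j\}$. The Euclidean projection onto $X$ is $\Pi$, and $x_+$ is the projection of $x$ onto $R^n_+$. The letter $c$ denotes a constant, independent of the iteration indices, whose value may change from line to line.

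## 2. Iterate convergence of a regular matrix splitting.

Fix a regular splitting, and let $\gamma>0$ be the least eigenvalue of the symmetric part of $(B-C)/2$.

**2.1 ALGORITHM.** *Start with $x^0\in X$. Given $x^{i-1}$, find $x^i\in X$ such that, for some error $h^i\in R^n$,*

$$w^i:=Bx^i+Cx^{i-1}+q-h^i\quad\text{satisfies}\quad w^i(y-x^i)\ge0\quad\forall y\in X. \tag{2.1}$$

*The errors are required to obey*

$$\|h^i\|\le\eta\|x^i-x^{i-1}\|+\varepsilon_i,\qquad\text{where } 0\le\eta<\gamma,\quad 0\le\varepsilon_i\to0. \tag{2.2}$$

For $X=R^n_+$, relation (2.1) is (1.4). Every sequence $h^i\to0$ satisfies (2.2) with $\eta=0$ and $\varepsilon_i=\|h^i\|$. If $B$ is positive definite, then (2.1) has exactly one solution $x^i$ for each $h^i$. This is always the case for a monotone problem, because $2B=M+(B-C)$. In general our results apply to any sequence satisfying (2.1) and (2.2).

We first divide $X^*$ into polyhedral pieces. For a set $J$ of row indices, let $K_J$ be the convex cone generated by the $A_j$, $j\in J$, with $K_\emptyset=\{0\}$. Put

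$$F_J:=\{x\in X\mid A_jx=b_j\ \ \forall j\in J\},\qquad X_J^*:=\{x\in F_J\mid Mx+q\in K_J\}.$$

By the Farkas lemma, $X^*$ is the union of the sets $X^*_J$, and $w^i\in K_{J(x^i)}$. In particular $X^*$ is closed. When $X_J^*\neq\emptyset$, let $V_J$ be the span of $X_J^*-X_J^*$. Since $X_J^*$ is convex, $V_J\subset L$.

Three lemmas are needed. The finiteness assertion and the estimates in the first go back to Robinson [15] and to Luo and Tseng [13]. We include a proof because we also need the identity (2.4).

**LEMMA 2.2.** *The set $\Phi:=f(X^*)$ is finite, and $vMv=0$ whenever $v$ lies in some $V_J$. Moreover there are $\delta,\tau>0$ with the following property. If $x\in F_J$, $w\in K_J$ and $r:=\|Mx+q-w\|<\delta$, then $X^*_J\ne\emptyset$ and*

$$\operatorname{dist}(x,X_J^*)\le\tau r,\qquad \operatorname{dist}(f(x),\Phi)\le\tau r^2, \tag{2.3}$$

$$v(Mx+q-w)=0\qquad\forall v\in V_J. \tag{2.4}$$

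*Proof.* The set $\{Mx+q-w\mid x\in F_J,\ w\in K_J\}$ is polyhedral, hence closed, and it contains $0$ exactly when $X_J^*\neq\emptyset$. Since there are finitely many $J$, there is a $\delta>0$ such that $r<\delta$ forces $X_J^*\ne\emptyset$.

Let $y\in X_J^*$ and $x\in F_J$. Differences of points of $F_J$ are orthogonal to $K_J$, so

$$f(x)-f(y)=\tfrac12(x-y)M(x-y). \tag{2.5}$$

Each $v\in V_J$ is orthogonal to $K_J$, while $Mv$ lies in the span of $K_J$. Hence $vMv=0$. By (2.5), $f$ is constant on $X_J^*$, so $\Phi$ is finite. Also, for $w\in K_J$,

$$v(Mx+q-w)=v(My+q)-vw+(x-y)Mv=0,$$

because all three terms vanish.

Finally we use Hoffman's theorem [5]: the distance from a point to the solution set of a consistent linear system is at most a constant times the norm of the point's constraint violation. Write $K_J=\{w\mid Qw\ge0\}$. Of the constraints defining $X_J^*$, a point $x\in F_J$ can violate only $Q(Mx+q)\ge0$, and it does so by at most $\|Q\|r$. This gives the first estimate in (2.3). The second follows from (2.5), with $y$ nearest to $x$, after enlarging $\tau$. ∎

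From now on we write

$$d^i:=x^i-x^{i-1},\qquad s_i:=\|d^i\|+\varepsilon_i,\qquad J_i:=J(x^i),\qquad f_i:=f(x^i).$$

The next lemma adapts the descent argument of [13,14]. The values $f_i$ need not decrease, and their increases need not be summable.

**LEMMA 2.3.** *Let $\{x^i\}$ be generated by Algorithm 2.1, with $\{f_i\}$ bounded below. Then $s_i\to0$, and for some $\rho\in(0,1)$*

$$s_i\le c\Big(\rho^i+\sum_{j=1}^\infty\rho^{|i-j|}\varepsilon_j\Big). \tag{2.6}$$

*For all large $i$ the set $X^*_{J_i}$ is nonempty, and*

$$\operatorname{dist}(x^i,X^*_{J_i})\le cs_i,\qquad v(Cd^i+h^i)=0\quad\forall v\in V_{J_i}. \tag{2.7}$$

*Proof.* The vector $Mx^i+q-w^i$ equals $Cd^i+h^i$, and its norm is at most $(\|C\|+\eta+1)s_i$. By Lemma 2.2 there are $\delta_1,\tau_1>0$ such that $s_i<\delta_1$ implies $X^*_{J_i}\neq\emptyset$, (2.7), and

$$\operatorname{dist}(f_i,\Phi)\le\tau_1s_i^2. \tag{2.8}$$

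By (2.1) we have $Mx^{i-1}+q=w^i+h^i-Bd^i$ and $w^id^i\le0$. With $\gamma_1:=\gamma-\eta>0$ it follows that

$$f_i-f_{i-1}=w^id^i+h^id^i-\tfrac12d^i(B-C)d^i\le-\gamma_1\|d^i\|^2+\varepsilon_i\|d^i\|\le-\frac{\gamma_1}{2}\|d^i\|^2+\frac{\varepsilon_i^2}{2\gamma_1}.$$

Put $\alpha:=\gamma_1/4$ and $\beta:=(\gamma_1+1/\gamma_1)/2$. Since $\|d^i\|^2\ge s_i^2/2-\varepsilon_i^2$, we obtain

$$f_i+\alpha s_i^2\le f_{i-1}+\beta\varepsilon_i^2. \tag{2.9}$$

We claim that $\{f_i\}$ converges. This is clear if $U:=\{i\mid f_i>f_{i-1}\}$ is finite. Otherwise, as $i\to\infty$ in $U$, (2.9) gives $s_i\to0$ and $f_i-f_{i-1}\to0$, and then (2.8) gives $\operatorname{dist}(f_i,\Phi)\to0$. Thus $\{f_i\}$ is bounded above on $U$, and therefore bounded above. If it did not converge, we could pick $t\notin\Phi$ strictly between its lower and upper limits. Infinitely many $i$ would satisfy $f_{i-1}\le t<f_i$. These indices lie in $U$, so along them both $f_i\to t$ and $\operatorname{dist}(f_i,\Phi)\to0$. This is impossible because $\Phi$ is finite.

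Let $f^*:=\lim f_i$ and $\phi_i:=f_i-f^*$. Now (2.9) gives $s_i\to0$, which proves (2.7). By (2.8) and the finiteness of $\Phi$, we have $f^*\in\Phi$ and $|\phi_i|\le\tau_1s_i^2$ for large $i$. Put $\theta:=\min\{\alpha/\tau_1,1/2\}$ and $\rho:=(1+\theta)^{-1/2}$. For large $i$, (2.9) yields

$$\phi_i+\theta|\phi_i|\le\phi_{i-1}+\beta\varepsilon_i^2.$$

Since $1-\theta\le\rho^2$, this implies

$$(\phi_i)_+\le\rho^2(\phi_{i-1})_++\beta\varepsilon_i^2,\qquad(-\phi_{i-1})_+\le\rho^2(-\phi_i)_++\beta\varepsilon_i^2.$$

Iterate the first inequality forward from a fixed index, and the second backward from an index tending to infinity. The result is

$$|\phi_i|\le c\Big(\rho^{2i}+\sum_{j=1}^\infty\rho^{2|i-j|}\varepsilon_j^2\Big).$$

By (2.9), $\alpha s_i^2\le|\phi_{i-1}|+|\phi_i|+\beta\varepsilon_i^2$, so $s_i^2$ obeys a bound of the same form. Taking square roots gives (2.6). ∎

Steps that tend to zero can still carry the iterates far along $X^*$. The following oscillation inequality controls this motion. Its inductive proof is modeled on the oscillation inequalities for the Skorokhod reflection problem [1,7]. Those results concern a path that is pushed back into a domain. Here the path stays near a union of affine sets, and there is no sign condition on the pushing.

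**LEMMA 2.4.** *Let $Y_1,\ldots,Y_N$ be nonempty affine subsets of $R^n$, parallel to the subspaces $W_1,\ldots,W_N$. Let $G$ be a matrix with $vGv>0$ for all nonzero $v\in W_1\cup\cdots\cup W_N$. Then there is a constant $\kappa$ with the following property. Suppose that a number $\sigma\ge0$, points $x^k,\ldots,x^l$, labels $j(k),\ldots,j(l)\in\{1,\ldots,N\}$ and vectors $g^{k+1},\ldots,g^l$ satisfy*

*(a) $\operatorname{dist}(x^i,Y_{j(i)})\le\sigma$ for $k\le i\le l$;*

*(b) $\|x^i-x^{i-1}\|\le\sigma$ and $G(x^i-x^{i-1})-g^i\perp W_{j(i)}$ for $k<i\le l$;*

*(c) $\|\sum_{i=r+1}^tg^i\|\le\sigma$ for $k\le r<t\le l$.*

*Then $\|x^l-x^k\|\le\kappa\sigma$.*

*Proof.* For a nonempty set $S$ of labels, let $P_S$ be the orthogonal projector onto $W_S:=\bigcap_{j\in S}W_j$. The function

$$z\mapsto\|P_SGz\|+\max_{j\in S}\operatorname{dist}(z,W_j)$$

is a seminorm. If it vanishes at $z$, then $z\in W_S$ and $zGz=0$, so $z=0$. It is therefore a norm. Hence there is a $\mu>0$ such that, for all $S$ and $z$,

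$$\|z\|\le\mu\Big(\|P_SGz\|+\max_{j\in S}\operatorname{dist}(z,W_j)\Big). \tag{2.10}$$

Define $\kappa_0:=0$ and $\kappa_\nu:=\mu(2\kappa_{\nu-1}+5)$. We show by induction that $\|x^l-x^k\|\le\kappa_\nu\sigma$ for every string $x^k,\ldots,x^l$ with at most $\nu$ distinct labels. The case $\nu=0$ is vacuous. Note that (a)–(c) are inherited by substrings of consecutive points.

Let $S$ be the set of labels that occur, with $|S|\le\nu$. Fix $j\in S$, and let $r$ be the first index with label $j$. If $r>k$, then the string $x^k,\ldots,x^{r-1}$ has at most $\nu-1$ labels, and so

$$\operatorname{dist}(x^k,Y_j)\le\|x^k-x^{r-1}\|+\|x^{r-1}-x^r\|+\sigma\le(\kappa_{\nu-1}+2)\sigma.$$

If $r=k$, the same final bound follows from (a). Using the last index with label $j$, we obtain this bound for $\operatorname{dist}(x^l,Y_j)$ as well. Therefore

$$\operatorname{dist}(x^l-x^k,W_j)\le2(\kappa_{\nu-1}+2)\sigma\qquad\forall j\in S.$$

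By (b), $P_SG(x^l-x^k)=P_S\sum_{i=k+1}^lg^i$, and by (c) this vector has norm at most $\sigma$. Now (2.10) gives $\|x^l-x^k\|\le\kappa_\nu\sigma$. Take $\kappa:=\kappa_N$. ∎

These lemmas combine to give the first main result.

**THEOREM 2.5.** *Let $M$ be symmetric, let the splitting be regular, and let $\{x^i\}$ be generated by Algorithm 2.1. Suppose that $f$ is bounded below on $X$, or merely on $\{x^i\}$. If (1.6) holds, then $\{x^i\}$ converges to a solution $x^*$ of (1.1), and for some $c>0$ and $\rho\in(0,1)$*

$$\|x^k-x^*\|\le c\Big(\rho^k+\sum_{j=1}^k\rho^{k-j}\varepsilon_j+\sup_{j>k}\varepsilon_j+\sup_{l\ge k}\Big\|\sum_{i>l}Ph^i\Big\|\Big). \tag{2.11}$$

*If $\sum\varepsilon_i<\infty$, then (1.6) holds automatically and $\sum\|x^i-x^{i-1}\|<\infty$.*

*Proof.* By Lemma 2.3, $X^*\ne\emptyset$. We apply Lemma 2.4 to the affine hulls of the nonempty sets $X_J^*$, with $G:=-C$, $g^i:=Ph^i$, and the label $J_i$ attached to $x^i$. For $v\in V_J$ we have $vMv=0$, and hence

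$$vGv=\tfrac12v(B-C)v\ge\gamma\|v\|^2.$$

Because $V_J\subset L$, we also have $vh^i=vg^i$ for $v\in V_J$. By (2.7), conditions (a)–(c) therefore hold for all large $k$ and all $l>k$ with

$$\sigma=\sigma_k:=c\sup_{i\ge k}s_i+2\sup_{r\ge k}\Big\|\sum_{i>r}Ph^i\Big\|.$$

Thus $\|x^l-x^k\|\le\kappa\sigma_k$. Lemma 2.3 and (1.6) give $\sigma_k\to0$, so $\{x^i\}$ is a Cauchy sequence. By (2.7) its limit $x^*$ lies in the closed set $X^*$. Letting $l\to\infty$ and inserting (2.6) gives (2.11) for large $k$. The remaining $k$ are covered by enlarging $c$.

If $\sum\varepsilon_i<\infty$, then summing (2.6) gives $\sum s_i<\infty$, and (2.2) gives $\sum\|h^i\|<\infty$. ∎

The choice $\eta=0$, $\varepsilon_i=\|h^i\|$ contains Theorem 2.4 of [14]. The choice $\varepsilon_i=0$ gives the linear convergence of [13]. Errors such as $h^i=(-1)^iu/\log(i+1)$, with $u\neq 0$ fixed, are also covered, although no positive power of their norms is summable. For them (2.11) gives $\|x^k-x^*\|=O(1/\log k)$.

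*Remark 2.6.* If $L\ne\{0\}$, then no prescribed nonsummable bound on the norms of the errors can guarantee convergence. Indeed, any sequence in $X^*$ satisfies (2.1) with $h^i=-Cd^i$, since then $w^i=Mx^i+q$. Suppose that $\varepsilon_i\to0$ and $\sum\varepsilon_i=\infty$. With steps of length at most $\varepsilon_i/(1+\|C\|)$, the sequence can travel back and forth forever between the endpoints of a segment in $X^*$, while $\|h^i\|\le\varepsilon_i$.

Nevertheless (1.6) is easy to enforce without knowing $L$: add the error left by each subproblem to the data of the next. This device is known as error feedback in work on quantized gradient methods [16]. As in [14, Remark 2.7], we measure inexactness by a computable projection residual.

**COROLLARY 2.7.** *Let $M$ be symmetric, let the splitting be regular, and let $f$ be bounded below on $X$. Let $0\le\delta_i\to0$, $x^0\in X$ and $e^0:=0$. For $i=1,2,\ldots$ put $q^i:=Cx^{i-1}+q+e^{i-1}$, suppose that $y^i\in R^n$ satisfies*

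$$\|y^i-\Pi(y^i-By^i-q^i)\|\le\delta_i,$$

*and set*

$$x^i:=\Pi(y^i-By^i-q^i),\qquad e^i:=(I-B)(y^i-x^i).$$

*Then $\{x^i\}$ converges to a solution $x^*$ of (1.1). If $\delta_i=O(i^{-a})$ for some $a>0$, then $\|x^k-x^*\|=O(k^{-a})$.*

*Proof.* By the defining property of the projection, the vector

$$w^i:=x^i-(y^i-By^i-q^i)=Bx^i+Cx^{i-1}+q-(e^i-e^{i-1})$$

satisfies $w^i(y-x^i)\ge0$ for all $y\in X$. So (2.1) holds with $h^i=e^i-e^{i-1}$. Since $\|e^i\|\le\|I-B\|\delta_i$, we have $h^i\to0$ and $\sum_{i>l}h^i=-e^l$. Apply Theorem 2.5 with $\eta=0$ and $\varepsilon_i=\|h^i\|$. ∎

## 3. Exact error conditions for the monotone problem.

In this section $M$ is positive semidefinite and $X^*\ne\emptyset$. Then $X^*$ is the convex set of minimizers of $f$ on $X$, and $L$ is the span of $X^*-X^*$. By Lemma 2.3, every sequence generated by Algorithm 2.1 satisfies

$$\operatorname{dist}(x^i,X^*)\to0. \tag{3.1}$$

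For $x,p\in X^*$ we have

$$0=f(x)-f(p)=(Mp+q)(x-p)+\tfrac12(x-p)M(x-p).$$

Both terms on the right are nonnegative, so both vanish. Consequently $Mv=0$ and $qv=0$ for all $v\in L$. Since $Bd^i=h^i+w^i-(Mx^{i-1}+q)$, it follows that

$$vB(x^l-x^k)=\sum_{i=k+1}^l(vh^i+vw^i)\qquad\forall v\in L,\ k<l. \tag{3.2}$$

We call $B$ **symmetric on $L$** if $uBv=vBu$ for all $u,v\in L$. This holds for every symmetric $B$, and for every $B$ when $\dim L\le1$.

**THEOREM 3.1.** *Let $M$ be symmetric positive semidefinite, let (1.1) be solvable, and let $\{x^i\}$ be generated by Algorithm 2.1 with a regular splitting.*

*(i) If $\{x^i\}$ converges, then its limit solves (1.1) and (1.7) holds.*

*(ii) If $B$ is symmetric on $L$ and (1.7) holds, then $\{x^i\}$ converges.*

*In particular, for a symmetric regular splitting and given errors $h^i\to0$, convergence is equivalent to (1.7). It therefore depends neither on $x^0$ nor on which such splitting is used.*

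*Proof.* (i) The limit $p$ lies in $X^*$ by (3.1). For large $i$ we have $J_i\subset J(p)$. Then $w^i\in K_{J(p)}$, and so $w^i(x-p)\ge0$ for all $x\in X$. For $x\in X^*$ and large $k$, (3.2) now gives

$$\sum_{i=k+1}^lh^i(x-p)\le(x-p)B(x^l-x^k).$$

The right side tends to zero as $k\to\infty$, uniformly in $l>k$.

(ii) Since $B$ is positive definite, $\langle x,y\rangle:=\frac12x(B+B')y$ is a scalar product. Denote its norm by $\|\cdot\|_B$. All balls in this proof are closed balls in that norm. For $v\in L$, the linear form $z\mapsto vBz-\langle v,z\rangle$ vanishes on $L$. By (3.1), its value at $x^l-x^k$ tends to zero as $k,l\to\infty$.

Let $p$ be as in (1.7), and fix $v\in X^*-p$. Combining the last observation with (3.2) and (1.7), we find that along any sequence of pairs $k<l$ with $k\to\infty$,

$$vw^i\le0\ \text{ for all } k<i\le l\quad\Longrightarrow\quad\limsup\,\langle v,x^l-x^k\rangle\le0. \tag{3.3}$$

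We use (3.3) twice.

*The iterates are bounded.* Suppose not. Then there is a sequence of indices $l$ along which

$$R_l:=\|x^l-p\|_B=\max_{i\le l}\|x^i-p\|_B\to\infty,\qquad (x^l-p)/R_l\to u,\qquad\|u\|_B=1.$$

From $Ax^l\ge b$ we get $Au\ge0$. Let $\bar x^l$ be the point of $X^*$ nearest to $x^l$. By convexity, $p+(\bar x^l-p)/R_l\in X^*$ once $R_l\ge1$. Passing to the limit with (3.1) gives $u\in X^*-p$.

Choose a ball $\Omega$ about $u$, of radius $\delta\in(0,1)$, such that $A_jy>0$ for all $y\in\Omega$ whenever $A_ju>0$. For each fixed $i$ we have $(x^i-p)/R_l\to0\notin\Omega$. Hence for large $l$ there is a last index $k<l$ with $(x^k-p)/R_l\notin\Omega$, and $k\to\infty$ with $l$.

For large $l$, all the points $x^i$ with $k<i\le l$ lie in $p+R_l\Omega$. Since $\Omega$ is compact and $R_l\to\infty$, for large $l$ they all satisfy $A_jx^i>b_j$ whenever $A_ju>0$. Thus $A_ju=0$ for $j\in J_i$, and so $uw^i=0$. By (3.3),

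$$\limsup\,\langle u,x^l-x^k\rangle\le0.$$

On the other hand, $y:=(x^k-p)/R_l$ satisfies $\|y\|_B\le1$ and $\|y-u\|_B>\delta$, whence $\langle u,y\rangle\le1-\delta^2/2$. Therefore

$$\langle u,x^l-x^k\rangle\ge R_l\big(\delta^2/2-o(1)\big)\to\infty,$$

a contradiction.

*The iterates converge.* Their accumulation points form a nonempty compact subset of $X^*$. Let $\bar x$ be one that maximizes $\|\bar x-p\|_B$, and suppose that $\{x^i\}$ does not converge to $\bar x$. Choose a ball $\Omega$ about $\bar x$, of radius $\delta>0$, so small that infinitely many iterates lie outside it and that $J(x)\subset J(\bar x)$ for all $x\in\Omega\cap X$.

Take a sequence of indices $l$ with $x^l\to\bar x$, and let $k<l$ be the last index with $x^k\notin\Omega$. Then $k\to\infty$. Passing to a subsequence, we may assume that $x^k$ tends to an accumulation point $y$, and $\|y-\bar x\|_B\ge\delta$.

For $k<i\le l$ we have $J_i\subset J(\bar x)$, so $w^i(\bar x-x^i)=0$. By (2.1),

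$$w^i(\bar x-p)=w^i(x^i-p)\le0.$$

Now (3.3) with $v=\bar x-p$ gives $\langle\bar x-p,\,y-\bar x\rangle\ge0$. Hence

$$\|y-p\|_B^2\ge\|\bar x-p\|_B^2+\delta^2,$$

contrary to the choice of $\bar x$. ∎

With $p$ in the relative interior of $X^*$, condition (1.7) is the Cauchy criterion for (1.6). Other choices of $p$ allow more. For example, if $X=R^n_+$ and $q\ge0$, then all errors $h^i\le0$ satisfy (1.7) with $p=0$. The symmetry of $B$, which played no part in Theorem 2.5, matters for errors of this kind.

*Example 3.2.* Let $X=R^3_+$, $M=0$, $q=0$, and

$$B=-C=\begin{pmatrix}1&-1&1\\1&1&-1\\-1&1&1\end{pmatrix}.$$

The symmetric part of $B$ is $I$, so the splitting is regular. Consider the triangle whose vertices are the three coordinate unit vectors. A step $d^i=t(-1,1,0)$, $t>0$, along the edge from $(1,0,0)$ to $(0,1,0)$ has $Bd^i=(-2t,0,2t)$. It satisfies (2.1) with $h^i=(-2t,0,0)$ and $w^i=(0,0,2t)$. Since $B$ is circulant, cyclic permutations of the coordinates give admissible steps along the other two edges.

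Start at $(1,0,0)$ and go around the triangle forever, dividing the $k$th edge traversed into $k$ equal steps. Then $h^i\le0$ and $h^i\to0$, so (1.7) holds with $p=0$, but the iterates diverge. From $x^0=0$ the same errors give $x^i=0$ for all $i$. Thus, for nonsymmetric splittings in general, no exact criterion can be independent of the starting point.

For unbiased random errors, however, there is an exact criterion for every regular splitting.

**COROLLARY 3.3.** *Let $M$ be symmetric positive semidefinite, let (1.1) be solvable, and let the splitting be regular. Let the errors $\{h^i\}$ be a uniformly bounded martingale difference sequence for a filtration $\{\mathcal F_i\}$, with $h^i\to0$ almost surely. Then the following events agree up to null sets:*

$$\{x^i\text{ converges}\},\qquad\Big\{\sum Ph^i\text{ converges}\Big\},\qquad\Big\{\sum E\big(\|Ph^i\|^2\mid\mathcal F_{i-1}\big)<\infty\Big\}.$$

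*Proof.* We use two facts about a real martingale with uniformly bounded increments. Almost surely, it either has a finite limit or is unbounded both above and below [3, Theorem 4.3.1]. Almost surely, it has a finite limit exactly when the conditional variances of its increments have a finite sum [18, Section 12.13].

The second fact, applied to the coordinates of $\sum Ph^i$, identifies the last two events. By Theorem 2.5 the second event implies the first.

For the converse, fix a countable dense subset $Z$ of $L$. Outside a null set, the first fact holds for all the martingales $\sum_{i\le k}vh^i$ with $v\in Z$. Take such an outcome for which $h^i\to0$ and $\{x^i\}$ converges. By Theorem 3.1(i), (1.7) holds for some $p$. The convex set $X^*-p$ has nonempty interior relative to $L$, so it contains a basis of $L$ drawn from $Z$. For each $v$ in this basis, (1.7) shows that the partial sums of $\sum vh^i$ are bounded above. They therefore converge, and so does $\sum Ph^i$. ∎

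For instance, let $h^i=\pm a^i$ with independent fair signs and fixed vectors $a^i\to0$. The probability that the iterates converge is one if $\sum\|Pa^i\|^2<\infty$, and zero otherwise.

## 4. Iterate divergence on nonpolyhedral cones.

Problem (1.1) and Algorithm 2.1 make sense for any closed convex cone $X$, such as a second-order cone or a cone of positive semidefinite matrices. The next theorem shows that Theorems 2.5 and 3.1(ii) extend to no nonpolyhedral cone. The first part of its proof is a local-to-global argument of the kind used by Klee [8] to characterize polyhedra.

**THEOREM 4.1.** *For a closed convex cone $X\subset R^n$ the following are equivalent.*

*(i) $X$ is polyhedral.*

*(ii) The iterates (2.1) converge for every solvable problem (1.1) with $M$ symmetric positive semidefinite, every regular splitting, every $x^0\in X$, and all errors for which $\sum h^i$ converges.*

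*If $X$ is not polyhedral, then (ii) fails for an instance in which $B=I$, $q=0$, $X^*$ is a ray, every $h^i$ is orthogonal to $X^*$, $\sum h^i=0$, and $\|x^i\|\to\infty$.*

*Proof.* Theorem 2.5 shows that (i) implies (ii). Suppose that $X$ is not polyhedral. Let $X^\circ:=\{g\mid gx\le0\ \forall x\in X\}$, let $W$ be the span of $X^\circ$, and let $S$ be the compact set of unit vectors in $X\cap W$. The normal cone to $X$ at $y\in X$ is $N(y)=\{g\in X^\circ\mid gy=0\}$. We claim that there exist

$$z\in S,\quad y^j\in X,\quad g^j\in N(y^j)\qquad\text{with}\qquad y^j\to z,\quad g^jz<0. \tag{4.1}$$

Otherwise each $z\in S$ has an open neighborhood in which all normals to $X$ are orthogonal to $z$. Cover $S$ by finitely many such neighborhoods, belonging to $z^1,\ldots,z^m$. Then $X^\circ$ is contained in the polyhedral cone

$$T:=\{g\in W\mid gz^k\le0,\ k=1,\ldots,m\}.$$

The inclusion is strict, since $X=X^{\circ\circ}$ is not polyhedral. Take $\hat g\in T\setminus X^\circ$, and take $\bar g$ in the interior of $X^\circ$ relative to $W$. Then $\bar gz^k<0$ for all $k$. The segment from $\bar g$ to $\hat g$ meets the relative boundary of $X^\circ$ at a point $g\ne\hat g$, and so $gz^k<0$ for all $k$.

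A supporting hyperplane at $g$ provides a unit vector $y\in W$ with $y(\tilde g-g)\le0$ for all $\tilde g\in X^\circ$. Taking $\tilde g=0$ and $\tilde g=2g$ gives $yg=0$, and hence $y\in X^{\circ\circ}=X$. Thus $y\in S$ and $g\in N(y)$. But $y$ lies in the neighborhood of some $z^k$, which forces $gz^k=0$. This contradiction proves (4.1).

Rescale the $g^j$ so that $g^j\to0$. Then $\lambda_j:=z(y^j+g^j)\to1$, and we may assume that all $\lambda_j>0$. The vectors

$$u^j:=(y^j+g^j)/\lambda_j-z$$

are orthogonal to $z$ and tend to zero. Passing to a subsequence, we may assume that $\|u^j\|\le j^{-2}$ for $j\ge1$. Since $\Pi(y^j+g^j)=y^j$ and $\Pi$ is positively homogeneous,

$$\mu_j:=z\,\Pi(z+u^j)=\frac{zy^j}{\lambda_j}=1-\frac{zg^j}{\lambda_j}>1. \tag{4.2}$$

Now take $q=0$, $B=I$ and $Cx:=-(zx)z$. Then $M=B+C$ is the orthogonal projector onto $z^\perp$, and the splitting is regular. By (4.1), $-z\notin X$, so $X^*=\{tz\mid t\ge0\}$. With $t_i:=zx^i$, iteration (2.1) reads

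$$x^i=\Pi(t_{i-1}z+h^i).$$

If $h^iz=0$, then the choice $y=x^i+z$ in (2.1) gives $t_i-t_{i-1}=w^iz\ge0$.

Start with $x^0=z$. For each even $i$, let $j$ be the integer part of $t_i\ge1$, and set

$$h^{i+1}:=t_iu^j,\qquad h^{i+2}:=-h^{i+1}.$$

By (4.2), $t_{i+2}\ge t_{i+1}=\mu_jt_i$. If $\{t_i\}$ were bounded, only finitely many $j$ would be used, and this inequality would force geometric growth. Hence $t_i\to\infty$, and so $\|x^i\|\to\infty$. Finally $\|h^{i+1}\|\le(j+1)/j^2\to0$ and the errors cancel in pairs, so $\sum h^i=0$. ∎

## 5. Conclusions.

For a solvable symmetric monotone problem on a polyhedral set and a symmetric regular splitting, vanishing errors give convergent iterates precisely when (1.7) holds. Condition (1.6) remains sufficient without monotonicity or symmetry of the splitting, provided that $f$ is bounded below on the feasible set.

To see what this gives for block methods, write $M=H+D+H'$, with $D$ block diagonal and $H$ strictly block lower triangular. The block Jacobi method of [14] has $B=D+\lambda I$. This splitting is symmetric, and it is regular when $2D+2\lambda I-M$ is positive definite. On a solvable monotone problem, Theorem 3.1 then describes exactly which vanishing errors the method tolerates.

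Block successive overrelaxation with a proximal term has

$$B=H+\omega^{-1}D+\lambda I,\qquad B-C=(2\omega^{-1}-1)D+2\lambda I+H-H'.$$

This splitting is regular when $(2\omega^{-1}-1)D+2\lambda I$ is positive definite, and Theorem 2.5 then applies if $f$ is bounded below on $X$. For either regular splitting, with $f$ bounded below, Corollary 2.7 allows the subproblem tolerances to decrease to zero as slowly as desired, at the cost of carrying one residual vector from each iteration to the next.
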